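Claude

*Autonomous unpublished manuscript*

MSC2020: 90C25, 90C53, 90C60

# A LEAST-SQUARES CONJUGATE DIRECTION ALGORITHM WITH A CONDITION-FREE ITERATION BOUND ON CONVEX POLYNOMIALS

Conjugate gradient methods minimize a strictly convex quadratic of $n$ variables in at most $n$ exact line searches, however badly it is conditioned. We extend this independence of conditioning to convex polynomials of any degree and to arbitrary Wolfe steps. The search direction satisfies a sufficient descent equation. It satisfies all earlier conjugacy conditions exactly when possible, and in a weighted least-squares sense otherwise. An iteration needs $O(n^2)$ storage and arithmetic, apart from the line search.

Given $\varepsilon$ and $p$, the method minimizes any convex polynomial of degree at most $p$ that is bounded below to accuracy $\varepsilon$ in $O(n(p^4\ln(2F_1/\varepsilon)+\ln n))$ iterations. Here $F_1>\varepsilon$ is the initial error in the function value, and the constant depends only on the Wolfe parameters. For this result, the gradient difference of a very short step is measured farther along the search line. Without that device, the bound increases by $O(n\ln\ln\kappa)$ on strongly convex problems with condition number at most $\kappa$, where $\kappa\ge3$.

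Both results extend to a larger, affine-invariant class of convex functions. On that class, the term $n\ln\ln\kappa$ is unavoidable, for large $\kappa$, for every deterministic line search method that sees only values and gradients at its iterates. Neither two-term conjugate gradient methods nor the BFGS method have a condition-free bound under inexact line searches, even on quadratics of three variables.

*Keywords*: unconstrained optimization, conjugacy conditions, sufficient descent, quadratic termination, convex polynomials, iteration complexity.

## Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{0.1}$$

where $f$ has a continuous gradient $g$ and minimum value $f^*$. A line search method computes

$$x_{k+1}=x_k+\alpha_kd_k, \tag{0.2}$$

where $d_k$ is a descent direction. We write $g_k=g(x_k)$ and $F_k=f(x_k)-f^*$. The steplength is required to satisfy the Wolfe conditions

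$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^\top d_k, \tag{0.3}$$

$$g_{k+1}^\top d_k\ge\sigma g_k^\top d_k, \tag{0.4}$$

with $0<\delta<\frac12$ and $\delta<\sigma<1$. The strong Wolfe conditions also require $g_{k+1}^\top d_k\le-\sigma g_k^\top d_k$.

Two-term conjugate gradient methods use the directions

$$d_1=-g_1,\qquad d_{k+1}=-\eta_kg_{k+1}+\beta_kd_k. \tag{0.5}$$

They include the methods of Hestenes and Stiefel [2], Dai and Yuan (DY) [3], and Hager and Zhang (HZ) [4]. Hafaidia, Guebbai, Al-Baali and Ghiat [1] take a linear combination of the DY and HZ directions. Subject to a safeguard, they find its coefficients from the sufficient descent and conjugacy equations

$$g_{k+1}^\top d_{k+1}=-c\|g_{k+1}\|^2,\quad c>0, \tag{0.6}$$

$$(g_{k+1}-g_k)^\top d_{k+1}=0. \tag{0.7}$$

A related system was used by Andrei [5].

Equation (0.7) is motivated by quadratic termination, a guarantee in which no condition number appears. That guarantee concerns quadratic functions and exact line searches, and there the classical formulas satisfy (0.7) anyway. We ask whether enforcing conjugacy gives a guarantee of the same kind when the function is not quadratic and the line search is inexact.

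The answer is positive if earlier conjugacy conditions are also taken into account. For every convex polynomial of degree at most $p$ that is bounded below, our method, with a threshold chosen from $\varepsilon$, $n$, $p$ and $\sigma$, reaches $F_k\le\varepsilon$ within

$$Cn\Big(p^4\ln\frac{2F_1}{\varepsilon}+\ln n\Big) \tag{0.8}$$

iterations. Throughout, $C$ denotes constants depending only on $\delta$ and $\sigma$, and arithmetic is exact. The bound involves no Lipschitz constant, growth constant or distance to a solution, and the minimizer may be singular.

Directions orthogonal to all earlier gradient differences go back to Zoutendijk [6], and Nazareth [7] generated conjugate directions for quadratics without exact line searches. Beyond quadratics, the closest results known to us are the following.

- The global bounds for BFGS with Wolfe steps [8, 9] depend on smoothness constants and on the initial matrix.
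- An adaptive gradient method needs $O(\ln^2(1/\varepsilon))$ steps near an isolated minimizer with fourth-order growth [10]. This result allows nonconvex functions, but it is local and its constants depend on the problem.
- For convex quartics, there are second-order methods with global linear rates [11] and preconditioned gradient methods for structured problems [12].
- Cutting-plane methods [13] apply to all convex functions. They need an enclosing region, and their bounds contain $n$ times the logarithm of its size relative to a level set. For convex polynomials, such a region can be obtained from the bit size of the coefficients [14].

Several of our tools are borrowed. Changing the metric along gradient differences is the idea of Shor's $r$-algorithm [15]. Counting poor steps by a determinant comes from the analysis of BFGS [16, 17], and log-determinant bounds for sums of rank-one matrices are standard in online learning [18]. Our hypothesis on $f$ uses the curvature constant of the Frank–Wolfe method [19]. The lower bound uses a resisting oracle in the sense of [20].

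Section 1 derives the algorithm. Section 2 proves (0.8) and a doubly logarithmic bound for the version without the threshold. Section 3 gives lower bounds for other methods, and Section 4 contains closing remarks.

## § 1. A least-squares conjugate direction algorithm

In this section $f$ is convex and bounded below. With each iteration we associate

$$s_k=t_kd_k,\qquad y_k=g(x_k+s_k)-g_k,\qquad m_k=s_k^\top y_k, \tag{1.1}$$

where $t_k\ge\alpha_k$. Convexity and (0.4) give

$$m_k\ge r_k>0,\qquad\text{where } r_k=-(1-\sigma)g_k^\top s_k. \tag{1.2}$$

Fix a threshold $\tau\ge0$. We take $t_k=\alpha_k$ if this gives $m_k\ge\tau$. Otherwise we take any $t_k>\alpha_k$ for which

$$\tau\le m_k\le2\tau. \tag{1.3}$$

Such a value exists because $m_k$ is continuous in $t_k$ and tends to infinity by (1.2). The next iterate is always given by (0.2). If $\tau=0$, then $y_k=g_{k+1}-g_k$ for all $k$.

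We would like $d_k$ to satisfy $y_j^\top d_k=0$ for every $j<k$. This is compatible with descent only if $g_k$ lies outside the span of these $y_j$. We therefore measure the violation by

$$d^\top B_kd=\sum_{j<k}\lambda^{k-1-j}\,\frac{(y_j^\top d)^2}{m_j},\qquad \lambda=e^{-1/n},$$

so that

$$B_1=0,\qquad B_{k+1}=\lambda B_k+\frac{y_ky_k^\top}{m_k}. \tag{1.4}$$

We minimize the violation subject to the descent equation. The latest conjugacy condition is imposed exactly whenever doing so at most doubles the minimum.

Explicitly, let $w_k$ be the orthogonal projection of $g_k$ onto $\ker B_k$. Write $G$ for the pseudoinverse of $B_k$ and $y$ for $y_{k-1}$. Then

$$d_k=-\frac{c\|g_k\|^2}{g_k^\top v_k}\,v_k,\qquad
v_k=\begin{cases}
w_k,&\text{if } w_k\ne0,\\[1mm]
Gg_k-\dfrac{y^\top Gg_k}{y^\top Gy}\,Gy,&\text{if } w_k=0,\ \ 2(y^\top Gg_k)^2\le(g_k^\top Gg_k)(y^\top Gy),\\[3mm]
Gg_k,&\text{otherwise.}
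\end{cases} \tag{1.5}$$

**Lemma 1.** *If $g_k\neq0$, the direction (1.5) is well defined and $g_k^\top d_k=-c\|g_k\|^2$. In the first case $y_j^\top d_k=0$ for all $j<k$, and in the second case $y_{k-1}^\top d_k=0$. In all cases,*

$$\frac{d_k^\top B_kd_k}{(g_k^\top d_k)^2}\le2\,\frac{e^\top B_ke}{(g_k^\top e)^2}\qquad\text{for every vector } e \text{ with } g_k^\top e\ne0. \tag{1.6}$$

P r o o f. In the first case $g_k^\top w_k=\|w_k\|^2>0$ and $B_kd_k=0$, which gives all the assertions.

In the other cases $g_k$ and $y$ are nonzero vectors in the range of $B_k$. Since $GB_kG=G$, we have

$$v_k^\top B_kv_k=g_k^\top v_k\ge\tfrac12\,g_k^\top Gg_k>0.$$

So the left side of (1.6) is at most $2/(g_k^\top Gg_k)$. The Cauchy–Schwarz inequality $(g_k^\top e)^2\le(g_k^\top Gg_k)(e^\top B_ke)$ now gives (1.6). In the second case $y^\top v_k=0$ by substitution. □

The method can be summarized as follows.

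**Algorithm 1.**

Step 1. Choose $x_1$, $\delta$, $\sigma$, $c>0$ and $\tau\ge0$. Put $B_1=0$ and $k=1$.

Step 2. Stop if $g_k=0$. Otherwise compute $d_k$ from (1.5).

Step 3. Find any $\alpha_k>0$ satisfying (0.3) and (0.4), and put $x_{k+1}=x_k+\alpha_kd_k$.

Step 4. Compute (1.1) with $t_k=\alpha_k$. If $m_k<\tau$, recompute (1.1) with a value $t_k>\alpha_k$ satisfying (1.3).

Step 5. Compute $B_{k+1}$ from (1.4), increase $k$ by one and return to Step 2.

Keeping an orthonormal basis of the range of $B_k$, and a Cholesky factor in that basis, makes the linear algebra cost $O(n^2)$ operations per iteration.

If $\tau=0$ and $w_2\ne0$, then $d_2$ lies in the span of $g_2$ and $d_1$ and solves (0.6)–(0.7). It is therefore the hybrid direction of [1].

Quadratic termination is also retained. On a strictly convex quadratic with exact line searches, suppose that $d_1,\dots,d_{k-1}$ are mutually conjugate. Then $g_k$ is orthogonal to all of them, so it can be a combination of $y_1,\dots,y_{k-1}$ only if it vanishes. Hence the first case of (1.5) applies until the minimizer is found.

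## § 2. Global convergence results

Put $S(h)=\{x: f(x)\le f^*+h\}$ and assume $F_1>0$. We use the following hypotheses.

**H1.** The function $f$ is convex and continuously differentiable, and its level sets are bounded.

**H2.** There is $\Gamma\ge1$ such that

$$f(u+t(v-u))\le f(u)+t\,g(u)^\top(v-u)+\tfrac12\Gamma ht^2 \tag{2.1}$$

whenever $0<h\le2F_1$, $u,v\in S(h)$ and $0\le t\le1$.

The constant $\Gamma$ is unchanged by invertible affine changes of variables and by positive scaling of $f$. We fix a minimizer $x^*$ and put

$$A=\frac{96\,n\Gamma}{(1-\sigma)^2}.$$

**Lemma 2.** *Let* **H1** *hold. Then* **H2** *holds*

(i) *with $\Gamma=p^4$ if $f$ is a polynomial of degree at most $p$;*

(ii) *with $\Gamma=8p^2$ if $f(x)=\sum_i|a_i^\top x-b_i|^p$ for a real $p\ge2$;*

(iii) *with some finite $\Gamma$ if $f$ is real analytic.*

P r o o f. The function $\varphi(t)=f(u+t(v-u))-f^*$ maps $[0,1]$ into $[0,h]$. It suffices to show that $\varphi''\le\Gamma h$ on $[0,1]$.

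(i) Markov's inequality [21] states that $\max|P''|\le\frac13p^2(p^2-1)\max|P|$ on $[-1,1]$ for polynomials of degree at most $p$. Applying it to $\varphi-h/2$, after rescaling the interval, gives $\varphi''\le\frac23p^4h$.

(ii) Consider one summand $\varphi_i(t)=|a+bt|^p$. The maximum of $|a+bt|$ is attained at an endpoint, which by symmetry we take to be $0$. Then $|b|\le2|a|$, so $\varphi_i''(t)\ge(1-2t)^{p-2}\max\varphi_i''$ for $t<\frac12$. Hence

$$\varphi_i(0)+\varphi_i(1)-2\varphi_i(\tfrac12)=\int_0^1\min(t,1-t)\,\varphi_i''(t)\,dt\ge\frac{\max\varphi_i''}{4p(p-1)}.$$

The left sides sum to at most $2h$.

(iii) This is a standard finite-type argument (compare [22]). Let $\ell=\|v-u\|$. By **H1** and analyticity, $f$ is affine on no segment. By compactness of $S(2F_1)$ and of the unit sphere, there are $p$ and $\gamma>0$ with the following property. For $\ell\le1$, the Taylor polynomial $P$ of $\varphi$ at $0$ of degree $p$ has a nonconstant term with coefficient at least $\gamma\ell^p$ in modulus.

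By equivalence of norms, the oscillation $\operatorname{osc}P$ on $[0,1]$ is at least a fixed multiple of $\ell^p$. Both $\varphi-P$ and its second derivative are uniformly $O(\ell^{p+1})$. So for $\ell$ below some $\ell_0>0$ we have $\operatorname{osc}P\le2h$ and, as in (i), $\varphi''\le(p^4+1)\operatorname{osc}P$. For $\ell\ge\ell_0$, compactness bounds $\varphi''$ from above and $\operatorname{osc}\varphi$ away from zero. □

The next lemma replaces the Cauchy–Schwarz inequality for the Hessian inner product of a quadratic.

**Lemma 3.** *Let* **H1** *and* **H2** *hold, let $0<h\le2F_1$, and let $a,b,u,v\in S(h)$. Put $y=g(b)-g(a)$ and suppose that $m=(b-a)^\top y>0$. Then*

$$\big(y^\top(u-v)\big)^2\le4\Gamma hm. \tag{2.2}$$

P r o o f. Let $D(z,a)=f(z)-f(a)-g(a)^\top(z-a)\ge0$. Then $m=D(a,b)+D(b,a)\le\Gamma h$ by (2.1). For every $z$,

$$y^\top(z-a)=D(z,a)+D(a,b)-D(z,b)\le D(z,a)+D(a,b).$$

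Taking $z=a+t(u-a)$ with $0<t\le1$ gives

$$t\,y^\top(u-a)\le\tfrac12\Gamma ht^2+D(a,b).$$

Exchanging $a$ and $b$, and replacing $u$ by $v$, gives

$$t\,y^\top(b-v)\le\tfrac12\Gamma ht^2+D(b,a).$$

Adding these inequalities, we obtain $y^\top(u-v)\le\Gamma ht+m/t$. Now take $t=\sqrt{m/(\Gamma h)}\le1$. The same bound holds with $u$ and $v$ exchanged. □

We shall apply this lemma with $a=x_k$ and $b=x_k+s_k$. If $t_k>\alpha_k$, convexity gives $f(x_k+s_k)\le f(x_k)+g_k^\top s_k+m_k\le f(x_k)+2\tau$. Therefore, in either case of Step 4,

$$x_k,\ x_k+s_k\in S(2F_k)\qquad\text{if } F_k\ge2\tau. \tag{2.3}$$

The set $K=S(2F_1)-S(2F_1)$ is a convex body symmetric about the origin. By John's theorem [23], there is a positive definite matrix $E$ such that

$$\{s: s^\top Es\le1/n\}\subset K\subset\{s: s^\top Es\le1\}. \tag{2.4}$$

This matrix is used only in the analysis. For $\nu>0$, define

$$q_k=\frac{m_k}{s_k^\top Es_k},\qquad 
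\gamma_k(\nu)=\ln\bigg(1+\Big(\frac{\nu}{q_k}+\frac{s_k^\top B_ks_k}{m_k}\Big)^{-1}\bigg)>0.$$

**Lemma 4.** *Let* **H1** *and* **H2** *hold and let $F_N>2\tau$. Then, for every $\nu>0$,*

$$\sum_{k=1}^N\gamma_k(\nu)\le N+n\ln\Big(1+\frac{AF_1}{\nu}\Big). \tag{2.5}$$

P r o o f. By (2.2)–(2.4), we have $y_k^\top E^{-1}y_k\le8n\Gamma F_1m_k$ for $k\le N$. Since $1-\lambda\ge1/(2n)$,

$$\operatorname{tr}(E^{-1}B_{N+1})\le16n^2\Gamma F_1\le nAF_1. \tag{2.6}$$

Let $M=\nu E+\lambda B_k$. Then $\lambda(\nu E+B_k)\preceq M\preceq\nu E+B_k$, and

$$\det(\nu E+B_{k+1})=\Big(1+\frac{y_k^\top M^{-1}y_k}{m_k}\Big)\det M,\qquad y_k^\top M^{-1}y_k\ge\frac{m_k^2}{s_k^\top Ms_k}.$$

As $\lambda^n=e^{-1}$, it follows that

$$\ln\det(\nu E+B_{k+1})\ge\ln\det(\nu E+B_k)-1+\gamma_k(\nu). \tag{2.7}$$

Sum over $k$. Then bound $\det(I+E^{-1}B_{N+1}/\nu)$ by (2.6) and the inequality between the arithmetic and geometric means. □

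**Theorem 1.** *Let* **H1** *and* **H2** *hold, let $0<\varepsilon<F_1$, and let $0\le\tau\le\varepsilon/(256A)$. Suppose that $\chi\ge3$ satisfies at least one of the following conditions:*

(a) *$\tau\ge F_1/\chi$;*

(b) *on $S(2F_1)$, the function $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, with $L/\mu\le\chi$.*

*Then Algorithm 1, with any Wolfe steps, reaches $F_k\le\varepsilon$ after at most*

$$Cn\Big(\Gamma\ln\frac{2F_1}{\varepsilon}+\ln n+\ln\ln\chi\Big) \tag{2.8}$$

*iterations.*

P r o o f. Suppose that $F_{N+1}>\varepsilon$. We divide the iterations $1,\dots,N$ into three groups and bound the size of each.

*Stale iterations.* Put $\Phi_1=F_1$ and $\Phi_k=\max(F_k,\sqrt\lambda\,\Phi_{k-1})$. Call $k$ stale if $\Phi_k>F_k$. The sequence $\Phi_k$ is nonincreasing, stays above $\varepsilon$, and is multiplied by $e^{-1/(2n)}$ at each stale iteration. So there are at most $2n\ln(F_1/\varepsilon)$ such iterations.

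If $k$ is not stale, then $F_j\le\lambda^{-(k-j)/2}F_k$ for all $j<k$. Put $e_k=x^*-x_k$. Lemma 3 with $h=2F_j$ gives $(y_j^\top e_k)^2\le8\Gamma F_jm_j$. Hence

$$e_k^\top B_ke_k\le8\Gamma F_k\,\frac{\lambda^{-1/2}}{1-\sqrt\lambda}\le48n\Gamma F_k,$$

where we used $1-\sqrt\lambda\ge\sqrt\lambda/(2n)$. By convexity, $-g_k^\top e_k\ge F_k$. Thus (1.6) gives $s_k^\top B_ks_k\le Ar_k^2/F_k$, and by (1.2),

$$\frac{s_k^\top B_ks_k}{m_k}\le\frac{Ar_k}{F_k}. \tag{2.9}$$

Call a nonstale iteration long if $Ar_k/F_k\ge1/128$, and short otherwise.

*Long iterations.* Here $m_k\ge r_k>\varepsilon/(128A)\ge2\tau$, so $t_k=\alpha_k$. Condition (0.3) yields

$$F_{k+1}\le F_k-\delta r_k\le\Big(1-\frac{\delta}{128A}\Big)F_k.$$

There are at most $(128A/\delta)\ln(F_1/\varepsilon)$ long iterations.

*Short iterations.* Since $s_k\in K$, we have $q_k\ge m_k\ge r_k$. We claim that also

$$q_k\ge F_1/\chi. \tag{2.10}$$

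In case (a) this follows from $m_k\ge\tau$. In case (b), each boundary point $z$ of $S(2F_1)$ satisfies $2F_1\le\frac L2\|z-x^*\|^2$. So $K$ contains the ball of radius $4\sqrt{F_1/L}$ about the origin, and $E\preceq LI/(16F_1)$. Together with $m_k\ge\mu\|s_k\|^2$, this proves (2.10).

Put

$$\Lambda=2AF_1/\varepsilon\ge192,\qquad Q_0=\Lambda^4,\qquad Q_i=Q_{i-1}^2.$$

Let $N_0$ count the short iterations with $q_k\ge F_1/Q_0$. For $i\ge1$, let $N_i$ count those with $F_1/Q_i\le q_k<F_1/Q_{i-1}$. By (2.10), $N_i=0$ for $i>i_*=\lceil\log_2\ln\chi\rceil$. We apply Lemma 4 to each class with a different $\nu$.

For the first class take $\nu=F_1/(128Q_0)$. By (2.9), each of its members has $\gamma_k(\nu)\ge\ln65>4$. Since $1+128AQ_0\le\Lambda^6$,

$$N_0\le\tfrac14N+\tfrac32n\ln\Lambda.$$

For $i\ge1$, write $Q=Q_{i-1}$ and take $\nu=F_1/Q^3$. By (2.9) and $r_k\le q_k$, each member of this class satisfies

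$$\frac\nu{q_k}+\frac{s_k^\top B_ks_k}{m_k}\le\frac1Q+\frac{AF_1}{\varepsilon Q}\le\frac\Lambda Q\le Q^{-3/4}.$$

So $\gamma_k(\nu)\ge\frac34\ln Q$. Since $1+AQ^3\le Q^4$, Lemma 4 gives

$$N_i\le\frac{4N}{3\ln Q_{i-1}}+6n.$$

Moreover, $\sum_{i\ge1}4/(3\ln Q_{i-1})=2/(3\ln\Lambda)<\frac14$.

Adding the three groups, we obtain

$$N\le\Big(2n+\frac{128A}{\delta}\Big)\ln\frac{F_1}{\varepsilon}+\frac N2+\frac32n\ln\Lambda+6ni_*,$$

which implies (2.8). □

**Corollary 1.** *Let $f$ be any convex polynomial of degree at most $p$, $p\ge2$, that is bounded below, and let $0<\varepsilon<F_1$. With*

$$\tau=\frac{(1-\sigma)^2\varepsilon}{25000\,np^4}$$

*and any Wolfe steps, Algorithm 1 reaches $F_k\le\varepsilon$ within the number of iterations given by (0.8). Each iteration can be carried out with $p-1$ new gradient evaluations.*

P r o o f. If the level sets are bounded, apply Lemma 2(i) and Theorem 1(a) with $\chi=F_1/\tau$. The term $\ln\ln\chi\le\ln\chi$ is absorbed in (0.8).

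In general, let $v$ be a recession direction of a nonempty level set. By convexity, $t\mapsto f(x+tv)$ is nonincreasing for every $x$. It is also a polynomial bounded below, so it is constant. These directions therefore form a subspace $V$ along which $f$ is constant. All gradients and all directions (1.5) lie in $V^\perp$. Adding to $f$ the squared distance to $x_1+V^\perp$ changes neither the run nor $f^*$, and makes the level sets bounded.

Finally, $g(x_k+td_k)$ is a polynomial in $t$ of degree at most $p-1$. It is determined by $g_k$ and $p-1$ further values, and it determines everything needed in Steps 3 and 4. □

With $\tau=0$, the algorithm needs no knowledge of $\varepsilon$, $\Gamma$, $L$ or $\mu$. Theorem 1(b) covers strongly convex problems. Without strong convexity, the asymptotic rate is of the same order.

**Corollary 2.** *Let* **H1** *and* **H2** *hold and let $\tau=0$. Then Algorithm 1 either stops at a minimizer or satisfies*

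$$\limsup_{k\to\infty}F_k^{1/k}\le\exp\Big(-\frac1{Cn\Gamma}\Big).$$

P r o o f. In an infinite run, the range of $B_k$ is constant from some index $k_0$ on. By (2.6), there is $M_0\ge1$ with $B_k\preceq M_0B_{k_0}$ for all $k\ge k_0$. Summing (2.7) gives $\sum_{k=k_0}^N\gamma_k(\nu)\le N+n\ln M_0$ for every $\nu>0$.

Let $\nu\to0$ and use (2.9). This shows that at most $N/4+O(1)$ of the first $N$ iterations are short. The bounds on stale and long iterations then give $N\le Cn\Gamma\ln(F_1/F_{N+1})+O(1)$. □

## § 3. Comparison with other methods

Algorithm 1 departs from the usual conjugate gradient scheme in two ways: it retains old conjugacy conditions, and for $\tau>0$ it may look beyond the Wolfe point. We examine what is lost without each of these.

The first result covers the DY and HZ methods and all their hybrids of the form (0.5), including that of [1].

**Theorem 2.** *Let*

$$f_\omega(\xi,z_1,z_2)=\tfrac12(\omega\xi^2+z_1^2+2z_2^2)-\xi,\qquad x_1=(0,1,1).$$

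*For every $N$ there is $\omega>0$ with the following property. For any descent method of the form (0.5), however its coefficients are chosen, some strong Wolfe steps give $F_{N+1}>F_1/2$. The same holds for the BFGS method started from the identity matrix.*

P r o o f. Since $F_1\ge1/(2\omega)$, it suffices to keep the total decrease in $N$ steps bounded as $\omega\to0$. We use $t$ times the exact steplength, with $t\in[1-\sigma,1]$. Such steps satisfy the strong Wolfe conditions.

A subscript $z$ denotes the last two components of a vector. Note that $g_z=(z_1,2z_2)$ does not depend on $\omega$. Call a pair $(x,d)$ regular if $z_1z_2\ne0$ and the vectors $g_z(x)$ and $d_z$ are linearly independent.

We prove the following statement by induction on $N$. For every regular pair, the decrease in the next $N$ steps of (0.5) can be kept uniformly bounded whenever $\omega\ge0$ is small and the current point and previous direction are close to that pair. The case $N=0$ is trivial.

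Let $(x,d)$ be regular, and let $U$ be the unit circle in the span of $\nabla f_0(x)$ and $d$. Each $u\in U$ has $u_z\ne0$. So the signed exact steplength $a$ along $u$ is finite and depends continuously on the point, the direction and $\omega$ near $(x,u,0)$.

We claim that $(x+tau,u)$ is regular for some $t\in[1-\sigma,1]$. If $a=0$, then $u$ is orthogonal to $\nabla f_0(x)$. These two vectors span the original plane, so the pair is regular. If $a\ne0$, the last two coordinates of $x+tau$ and the quantity $\det(g_z(x+tau),u_z)$ are affine in $t$. The coordinates are nonzero at $t=0$. The determinant vanishes identically only if $u_z$ is an eigenvector of $\operatorname{diag}(1,2)$ parallel to $g_z(x)$, which contradicts $z_1z_2\ne0$. So all but finitely many $t$ are suitable.

By continuity and the induction hypothesis, the same $t$ gives a uniform bound on a neighbourhood of $(x,u,0)$. Finitely many such neighbourhoods cover $\{x\}\times U\times\{0\}$. The plane of admissible directions varies continuously near $(x,d,0)$, so the induction step follows. To start the method, choose any $d_0$ for which $(x_1,d_0)$ is regular.

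For BFGS take $t=1-\sigma$, and first let $\omega=0$. If $(d_k)_z\ne0$, the step and the positive definite update are well defined. The secant equation gives

$$(g_{k+1}-g_k)^\top d_{k+1}=-\alpha_kd_k^\top g_{k+1}\ne0.$$

The first component of $g_{k+1}-g_k$ is zero, so $(d_{k+1})_z\ne0$. Thus the first $N$ steps are defined at $\omega=0$, and they depend continuously on $\omega$. □

The second result shows that the term $n\ln\ln\chi$ in Theorem 1(b) has the best possible order when only the iterates are observed.

**Theorem 3.** *Let $n\ge2$ and $J\ge1$ be integers, and put $T=(n-1)J$. Consider any deterministic rule that chooses a descent direction $d_k$ from the data $(x_j,f(x_j),g_j)$, $j\le k$, starting at $x_1=0$. There is a $\mu$-strongly convex function with an $L$-Lipschitz gradient that satisfies* **H1** *and* **H2** *with*

$$\Gamma=864,\qquad L/\mu\le(24n^2J)^{15\cdot3^J},$$

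*and there are strong Wolfe steps for which $F_{T+1}\ge\frac34F_1$. The statement also holds with exact line searches in place of strong Wolfe steps.*

P r o o f. Write $x=(\xi,\zeta)\in\mathbb R\times\mathbb R^{n-1}$. The function will have a narrow valley around a line $\zeta=b\xi$, where $b$ is fixed only at the end. Put

$$\theta=\frac1{24nT},\qquad \ell_i=\theta^{-3^{J+1-i}}\quad(0\le i<J),\qquad \ell_J=0,\qquad \mu=\frac1{2n\ell_0^2}.$$

We construct convex functions $\psi_k$ and nested boxes $R_k$, whose side lengths are among the $\ell_i$, starting from

$$\psi_0=\tfrac12(\xi-1)^2+\tfrac\mu2\|\zeta\|^2,\qquad R_0=[0,\ell_0]^{n-1}.$$

Let $|x|_k=\max_{b\in R_k}\|\zeta-b\xi\|_\infty$. If $R_k$ has a side of length $\ell>0$, then $|\cdot|_k$ is a norm and $|\xi|\le2|x|_k/\ell$. We maintain the inequalities

$$|x_j|_k\le k\theta,\qquad j\le k+1. \tag{3.1}$$

*Iteration $k\le T$.* The rule receives the data of $\psi_{k-1}$ and chooses $d_k$. Each earlier iteration has shortened at most one side, from some $\ell_i$ to $\ell_{i+1}$. So $R_{k-1}$ has a side of positive length.

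Choose $\bar x$ on the search ray with $|\bar x|_{k-1}=k\theta$. There are an index $l$ and an endpoint $a$ of the $l$-th side such that $|\bar\zeta_l-a\bar\xi|=k\theta$. Let $\ell_i$ be the length of that side, and put $\ell=\max(\ell_i,\ell_{J-1})$. If $i<J$, obtain $R_k$ by shortening the side to length $\ell_{i+1}$ while keeping its endpoint $a$. Otherwise put $R_k=R_{k-1}$. Define

$$\psi_k=\psi_{k-1}+\frac1{\theta^2\ell}\big(|\zeta_l-a\xi|-(k-1)\theta\big)_+^2. \tag{3.2}$$

By (3.1) for $k-1$, the added term and its gradient vanish at $x_1,\dots,x_k$. So the earlier data are unchanged.

The box $R_{k-1}$ has a side of length at least $\ell$, so $|\bar\xi|\le2k\theta/\ell<1/\ell$. Therefore

$$\psi_k(\bar x)\ge\tfrac12-|\bar\xi|+\frac1\ell>\tfrac12\ge\psi_k(x_k).$$

Take a strong Wolfe step, or the exact step, for $\psi_k$. By convexity, $x_{k+1}$ lies between $x_k$ and $\bar x$. Hence $|x_{k+1}|_{k-1}\le k\theta$. This proves (3.1) and gives $|\xi_{k+1}|\le2T\theta\le1/24$.

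*The final function.* Choose $b\in R_T$ and introduce the variables $u=(\xi,\zeta-b\xi)$. By (3.1), every iterate satisfies $\|u\|\le1/24+\sqrt{n-1}\,T\theta\le1/12$. So

$$f=\psi_T+\tfrac12\big(\|u\|-\tfrac1{12}\big)_+^2 \tag{3.3}$$

has the prescribed values and gradients at all iterates. The construction is therefore a valid run on $f$.

In (3.2) we have $|b_l-a|\le\ell^{1/3}$ and $\ell\ge\theta^{-9}$. In the variables $u$, the gradient of the added term thus has Lipschitz constant at most

$$\frac{2(1+\ell^{2/3})}{\theta^2\ell}\le4\theta.$$

These constants sum to at most $\frac12$, and the term $\frac\mu2\|\zeta\|^2$ contributes at most $\mu(1+\|b\|^2)\le\frac12$. So $\nabla_uf$ is $3$-Lipschitz.

Since $\|\nabla_uf(0)\|=1$, we get $\frac16\le F_1\le\frac12$, and the minimizer satisfies $\|u^*\|\ge\frac13$. The same estimate applies at every intermediate stage, so no $g_k$ vanishes during the construction. Finally, $f(x_{T+1})\ge\frac12-\frac1{24}$, which gives $F_{T+1}\ge\frac34F_1$.

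*The constants.* On the ball $\|u-u^*\|\le\frac16$, the Hessian of the last term of (3.3) is at least $\frac12I$. So $f-f^*\ge\frac14\|u-u^*\|^2$ there. On $S(2F_1)$ we have $f\le1$, so $\|u\|\le\frac32$ and $\|u-u^*\|\le3$. Convexity now gives

$$f-f^*\ge\tfrac1{72}\|u-u^*\|^2\qquad\text{on } S(2F_1).$$

For $h\le2F_1$, the squared diameter of $S(h)$ in the variables $u$ is therefore at most $288h$. Hence **H2** holds with $\Gamma=3\cdot288=864$.

In the original variables, $f$ is $\mu$-strongly convex and $L\le3(1+\|b\|)^2\le3n^2\ell_0^2$. Thus $L/\mu\le6n^3\ell_0^4\le\ell_0^5$, which gives the stated bound. □

Now let $\kappa$ be sufficiently large in terms of $n$, and take $J=\lceil\frac12\ln\ln\kappa\rceil$. The function of Theorem 3 then has $L/\mu\le\kappa$. Algorithm 1 with $\tau=0$ is a rule of the kind considered in that theorem. Theorems 1 and 3 together show that, on the class with $\Gamma=864$ and $L/\mu\le\kappa$, the optimal worst-case number of Wolfe iterations needed by such rules to halve the error is

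$$\Theta(n\ln\ln\kappa).$$

## § 4. Conclusion

Imposing the sufficient descent equation together with all earlier conjugacy conditions, in the least-squares sense when they conflict, extends the condition-free behaviour of conjugate gradients to convex polynomials and Wolfe steps. If the gradient difference of a very short step may be measured farther along the line, the iteration bound depends only on the dimension, the degree, the Wolfe parameters and $F_1/\varepsilon$. If only the iterates are observed, the additional cost on strongly convex problems is $O(n\ln\ln\kappa)$. This order is optimal for deterministic methods under **H1** and **H2**, for fixed $\Gamma\ge864$ and large $\kappa$.

The functions in Theorem 3 are not polynomials, so we do not claim that lower bound for polynomials alone. We also do not know the best dependence on the degree. Rounding errors and numerical performance have not been studied here.
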